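# Competing with the Best Window in Hindsight for Drifting Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete distribution that changes over time is usually estimated from a window of recent samples. Known adaptive algorithms choose the window so as to match, within a constant factor, an upper bound on its error. We ask whether one can match the error that the best window actually makes, with leading constant one. We show that the total variation errors of all windows can be estimated simultaneously, and more accurately than the distribution itself can be learned. This gives an algorithm with leading constant one that needs no knowledge of the drift or of the support, which may be infinite. For $k$ symbols, drift at most $\Delta$ per step, and $T\ge\Delta^{-2}$ samples, we prove that the minimax regret against the best window has order $\min\{1,(k\Delta/\ell)^{1/3}\}$, where $\ell=\log(2+k/\log(\Delta^{-1}\log T))$. The regret is therefore negligible next to the minimax error exactly when $k\gg\log(1/\Delta)+\log\log T$.

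## 1 INTRODUCTION

Learning a probability mass function from samples is a basic statistical task, and the samples often arrive over a period in which the distribution changes. The standard response is to keep only the latest observations. A short window gives a noisy estimate and a long window gives an outdated one, so the central problem is to choose its length.

Let $X_1,\dots,X_T$ be independent, with $X_t$ drawn from a distribution $\mu_t$ on $\mathbb N$. The target is $\mu_T$. We write $\|v\|=\frac12\sum_i|v(i)|$ for the total variation norm. For $1\le r\le T$, let $\hat\mu^{[r]}$ be the empirical distribution of the last $r$ samples and let $\mu^{[r]}$ be its expectation. Drift and statistical complexity are measured by

$$\Delta_r=\max_{0\le t<r}\|\mu_T-\mu_{T-t}\|,\qquad \Lambda_n(\mu)=\sum_i\min\Big\{\mu(i),\sqrt{\mu(i)/n}\Big\}.$$

The second quantity governs the error of the empirical distribution of $n$ i.i.d. samples (Berend and Kontorovich, 2013). It is at most $\sqrt{k/n}$ for support size $k$.

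Mazzetto (2024) gives an algorithm that, without knowledge of either quantity, selects a window whose error is

$$O\Big(\min_{1\le m\le T}\Big[\Lambda_m(\mu_T)+\sqrt{\log(4\log(2m)/\delta)/m}+\Delta_m\Big]\Big)\tag{1}$$

with probability at least $1-\delta$. On $k$ symbols with drift at most $\Delta\le 1/k$ per step, the minimax error is $\Theta((k\Delta)^{1/3})$ (Mazzetto and Upfal, 2023a), and (1) attains it up to an iterated logarithm.

The benchmark in (1) is a bound on the errors of the windows. We use the errors themselves. Define the *error curve* and the *regret* of an estimate $\hat\mu$ by

$$\mathcal E(r)=\|\hat\mu^{[r]}-\mu_T\|,\qquad \mathrm{Reg}(\hat\mu)=\|\hat\mu-\mu_T\|-\min_{1\le r\le T}\mathcal E(r).$$

The minimum is attained by an oracle that sees both the samples and $\mu_T$. We ask how small the regret can be, and in particular whether it can be of smaller order than (1).

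### 1.1 Limitations of Existing Work

The algorithm behind (1) estimates the statistical error from the data. It avoids estimating the drift error, since each distribution supplies only one sample. It cannot rank windows whose errors differ by a constant factor, and the only regret bound it provides is (1) itself.

Validation on the last $m$ samples meets the same obstacle. The distance $\|\hat\mu^{[r]}-\hat\mu^{[m]}\|$ estimates $\mathcal E(r)$ only up to $\mathcal E(m)$, which is at least the error of the best window. Hypothesis selection has an additive error that does not grow with the support, but it multiplies the best error by three, or by two for improper outputs. These factors cannot be reduced with a support-independent number of samples (Bousquet et al., 2019).

Finally, the distance to a fixed distribution can be estimated from i.i.d. samples with a logarithmic gain in effective sample size (Valiant and Valiant, 2011; Jiao et al., 2018). These results do not apply directly here. Our samples are not identically distributed, the candidates are computed from those same samples, and the number of samples that can be trusted is unknown.

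## 2 MAIN RESULTS

Fix $\delta\in(0,1/2)$. For integers $m\ge1$ and $L\ge1$, let

$$\tau(m,0)=\sqrt{\frac{\log(4\log(2m)/\delta)}m},\qquad \tau(m,L)=e^L\sqrt{\frac{\log(4m\log(2T)/\delta)}m}.$$

For $L\ge0$, let

$$S(m,L)=\Lambda_{m\max\{L,1\}}(\mu_T)+\tau(m,L),\qquad Q(m,L)=S(m,L)+\Delta_m.$$

**Theorem 2.1.** *Let $Q^*$ be the minimum of $Q(m,L)$ over all $1\le m\le T$ and $L\ge0$ with $L\cdot Q(m,L)\le1$. There is an algorithm that, given only $X_1,\dots,X_T$ and $\delta$, outputs a curve $\hat{\mathcal E}$ and a window $\hat r$ such that, with probability at least $1-\delta$,*

$$\max_{1\le r\le T}|\hat{\mathcal E}(r)-\mathcal E(r)|=O(Q^*)\qquad\text{and}\qquad \mathcal E(\hat r)\le\min_{1\le r\le T}\mathcal E(r)+O(Q^*).$$

The choice $L=0$ is always allowed and gives (1), so the algorithm retains that guarantee. For larger $L$, it has the statistical error of $mL$ samples while paying for the drift of only $m$.

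For example, let $\mu_T(i)\asymp i^{-\alpha}$ with $1<\alpha<2$, so that $\Lambda_n(\mu_T)\asymp n^{-\beta}$ with $\beta=1-1/\alpha$. Suppose that $\Delta_r\le r\Delta$ and $1/\Delta\le T\le e^{1/\Delta}$, and fix $\delta$. Then (1) gives $O(\Delta^{\beta/(1+\beta)})$. Taking $L$ to be a small multiple of $\log(1/\Delta)$ gives regret $O\big((\Delta/\log(1/\Delta))^{\beta/(1+\beta)}\big)$.

Our second result determines the optimal regret under bounded drift. Let $\mathcal D(k,\Delta,T)$ be the class of sequences on $\{1,\dots,k\}$ with $\|\mu_{t+1}-\mu_t\|\le\Delta$ for all $t$. Set

$$D=\log\frac{\log T}{\Delta},\qquad \ell=\log\Big(2+\frac kD\Big),\qquad \rho=\Big(\frac{k\Delta}{\ell}\Big)^{1/3}.$$

**Theorem 2.2.** *There is an absolute constant $c>0$ such that the following hold whenever $k\ge1/c$, $\Delta\le c$ and $T\ge\Delta^{-2}$.*

*(a) For each fixed $\delta$, some window selection rule has regret $O(\min\{1,\rho\})$ with probability at least $1-\delta$ on every sequence in $\mathcal D(k,\Delta,T)$. If $k\ge\log\log(1/\Delta)$, the rule needs to know neither $k$ nor $\Delta$.*

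*(b) For every estimator, even one that knows $k$ and $\Delta$ and may output any distribution, there is a sequence in $\mathcal D(k,\Delta,T)$ on which its regret is at least $c\min\{1,\rho\}$ with probability at least $c$.*

Thus, for $k\Delta\le1$, the regret can be made $o((k\Delta)^{1/3})$ if and only if $k/D\to\infty$. In that case, whenever the best window has an error of the minimax order, the selected window is within a factor $1+o(1)$ of it. The regret can even vanish when $\mu_T$ cannot be learned, for instance when $k\Delta=\sqrt{\log k}$ and $T\le e^k$.

The horizon matters as well. A longer past offers the oracle more candidates, and the gain $\ell$ disappears once $\log\log T$ is of order $k$.

**Technical contribution.** We regard the recent count of a symbol as a binomial thinning of its count in an unobserved sample that is $L$ times larger. An exact identity turns the inversion of this thinning into Gaussian deconvolution. The resulting estimator handles non-identical distributions, and it can assess a window using samples from that same window. It also estimates its own accuracy, which permits adaptation. For the lower bound, we build a slowly drifting past whose window averages visit $e^{\Omega(d)}$ prescribed distributions, and we hide the identity of a good one in $d$ independent tests. Here $d$ grows with the horizon and the inverse drift.

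## 3 ALGORITHM

Throughout, $C$ denotes an absolute constant whose value may change, and numbered constants are fixed. The definition of $\Lambda$ gives, as in Mazzetto (2024, Proposition 3.6),

$$|\Lambda_n(\mu)-\Lambda_n(\nu)|\le2\|\mu-\nu\|,\qquad \Lambda_n(\mu)\le\sqrt{n'/n}\,\Lambda_{n'}(\mu)\quad(n\le n').\tag{2}$$

If $M$ is a sum of independent Bernoulli variables with mean $\lambda$, and $w=\min\{\lambda,\sqrt\lambda\}$, then

$$w/\sqrt2\le\mathbb E\sqrt M\le w,\qquad \mathbb E|M-\lambda|\le2w.\tag{3}$$

The upper bounds follow from $\sqrt M\le M$, $|M-\lambda|\le M+\lambda$ and Jensen's inequality. The lower bound follows from Hölder's inequality $\mathbb E\sqrt M\ge(\mathbb EM)^{3/2}(\mathbb EM^2)^{-1/2}$ and $\mathbb EM^2\le\lambda+\lambda^2$.

Our main tool estimates a function of a count from a thinned copy of that count.

**Proposition 3.1.** *Let $L\ge1$ be an integer. In the following bounds, $j,M\ge0$ are arbitrary integers and $N\sim\mathrm{Bin}(M,1/L)$.*

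*(a) For every $1$-Lipschitz function $\psi$ on the nonnegative integers with $\psi(0)=0$, there is a function $g$ with $g(0)=0$ and*

$$|\mathbb Eg(N)-\psi(M)|\le C\sqrt M,\quad |g(j+1)-g(j)|\le Ce^L,\quad |g(j)-\psi(Lj)|\le Ce^L\sqrt j.$$

*(b) There is a function $s$ with $s(0)=0$ and*

$$\sqrt M/C\le\mathbb Es(N)\le C\sqrt M,\quad |s(j+1)-s(j)|\le Ce^L,\quad |s(j)|\le Ce^L\sqrt j.$$

*Proof.* See Appendix A. ∎

A *pair* $(m,L)$ consists of a power of two $m\le T/2$ and an integer $0\le L\le m$. For each pair we construct a curve $\hat{\mathcal E}_{m,L}$ and a radius $\xi_{m,L}$.

For $L=0$ we use the empirical complexity of Cohen et al. (2020) and Mazzetto (2024):

$$\hat{\mathcal E}_{m,0}(r)=\|\hat\mu^{[r]}-\hat\mu^{[m]}\|,\qquad \Phi_m=\sum_i\sqrt{\hat\mu^{[m]}(i)/m},\qquad \xi_{m,0}=2\Phi_m+C_3\tau(m,0).$$

For $L\ge1$, put $n=mL$ and let $\mathcal R_m=\{\lceil(1+1/m)^j\rceil:j\ge0\}\cap[1,T]$. To each $r\in\mathcal R_m$ we assign a block $B$ of $m$ time steps:

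- If $r\ge m$, then $B=\{T-m+1,\dots,T\}$ and $\chi=1$.
- If $r<m$, then $B=\{T-2m+1,\dots,T-m\}$ and $\chi=0$.

The block is either contained in the window or disjoint from it. If $N_i$ counts symbol $i$ in $B$, then $\hat\mu^{[r]}(i)=(W_i+\chi N_i)/r$, where $W_i$ depends only on samples outside $B$. Treating $W_i$ as fixed, define

$$\psi_i(M)=\frac n2\,\mathbb E\min\Big\{\frac Mn,\ \frac{W_i+\chi\,\mathrm{Bin}(M,1/L)}r\Big\}.\tag{4}$$

We have $\psi_i(0)=0$, and the increments of $\psi_i$ lie between $0$ and $(1+\chi m/r)/2\le1$. Let $g_i$ be given by Proposition 3.1(a), and set

$$\hat{\mathcal E}_{m,L}(r)=1-\frac2n\sum_ig_i(N_i).$$

Only observed symbols contribute to the sum. For $r\notin\mathcal R_m$, we use the value at the largest element of $\mathcal R_m$ below $r$. The radius is

$$\Phi_{m,L}=\frac1n\sum_is\big(m\hat\mu^{[m]}(i)\big),\qquad \xi_{m,L}=C_2\max\{\Phi_{m,L},0\}+C_3\tau(m,L).$$

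The statistic $\Phi_{m,L}$ predicts the complexity at sample size $mL$ from only $m$ samples.

Call a symbol *heavy* for $(m,L)$ if $\mu_t(i)>1/L$ for some $t>T-2m$, and *light* otherwise. Call the pair *tame* if $L=0$ or there are at most $2L$ heavy symbols.

**Proposition 3.2.** *There are absolute constants $C_1\ge1$, $C_2$ and $C_3$ such that, with probability at least $1-\delta$, every tame pair satisfies*

$$\|\hat{\mathcal E}_{m,L}-\mathcal E\|_\infty\le\xi_{m,L}+C_1\Delta_{2m},\qquad \xi_{m,L}\le C_1\big(S(m,L)+\Delta_{2m}\big).$$

*Proof.* First let $L=0$. By (3),

$$\mathbb E\|\hat\mu^{[m]}-\mu^{[m]}\|\le\Lambda_m(\mu^{[m]})\le\sqrt2\,\mathbb E\Phi_m\le\sqrt2\,\Lambda_m(\mu^{[m]}).$$

Changing one sample changes each of the two random quantities by at most $2/m$. Apply McDiarmid's inequality with failure probability $\delta/(4(j+1)^2)$ at $m=2^j$. With probability at least $1-\delta/2$, both quantities are within $C\tau(m,0)$ of their means for all $m$. The claims follow from (2) and

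$$\|\hat{\mathcal E}_{m,0}-\mathcal E\|_\infty\le\mathcal E(m)\le\|\hat\mu^{[m]}-\mu^{[m]}\|+\Delta_m.$$

Now let $L\ge1$ and write $\tau=\tau(m,L)$. Fix $r\in\mathcal R_m$ and condition on the samples outside its block $B$. Let $\bar\mu$ be the average of $\mu_t$ over $B$, and put $F_i=\min\{\bar\mu(i),\hat\mu^{[r]}(i)\}$. Then $1-\sum_iF_i=\|\hat\mu^{[r]}-\bar\mu\|$, which is within $\Delta_{2m}$ of $\mathcal E(r)$.

*Light symbols.* Let $M_i$ be a sum of independent Bernoulli variables with parameters $L\mu_t(i)$, $t\in B$. Its mean is $n\bar\mu(i)$, and $N_i$ has the law of $\mathrm{Bin}(M_i,1/L)$. Under this coupling, (4) gives $\frac2n\mathbb E\psi_i(M_i)=\mathbb E\min\{M_i/n,\hat\mu^{[r]}(i)\}$. By Proposition 3.1 and (3),

$$\Big|\mathbb E\Big[\frac2ng_i(N_i)-F_i\Big]\Big|\le\frac{C\,\mathbb E\sqrt{M_i}+\mathbb E|M_i-n\bar\mu(i)|}n\le C\min\Big\{\bar\mu(i),\sqrt{\bar\mu(i)/n}\Big\}.$$

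*Heavy symbols.* A $\mathrm{Bin}(LN_i,1/L)$ variable has mean $N_i$ and variance at most $N_i$. Since $\chi/r\le1/m$, formula (4) and the last bound of Proposition 3.1(a) give

$$\Big|\frac2ng_i(N_i)-F_i\Big|\le\frac{Ce^L\sqrt{N_i}}n+\frac{\sqrt{N_i}}m+\Big|\frac{N_i}m-\bar\mu(i)\Big|.$$

The right side has expectation at most $C(e^L/L)\sqrt{\bar\mu(i)/m}$. By Cauchy–Schwarz, its sum over at most $2L$ symbols is at most $C\tau$.

Hence $\sum_i[\frac2ng_i(N_i)-F_i]$ has conditional mean at most $C\Lambda_n(\bar\mu)+C\tau$ in absolute value. The same division into light and heavy symbols, now with Proposition 3.1(b) and both bounds on $\mathbb E\sqrt M$ in (3), gives

$$\Lambda_n(\mu^{[m]})/C-C\tau\le\mathbb E\Phi_{m,L}\le C\Lambda_n(\mu^{[m]})+C\tau.\tag{5}$$

*Concentration.* Each of these two statistics depends on $m$ independent samples, with bounded differences $Ce^L/m$. Also, $|\mathcal R_m|\le1+2m\log T$. By McDiarmid's inequality, all the statistics for one pair are within $C\tau$ of their respective means, except with probability $\delta/(4m^2)$. These failure probabilities sum to at most $\delta/2$.

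Rounding $r$ down to $\mathcal R_m$ changes $\hat\mu^{[r]}$ by at most $1/m$. Using (2), we conclude that

$$\|\hat{\mathcal E}_{m,L}-\mathcal E\|_\infty\le C\big(\Lambda_n(\mu^{[m]})+\tau+\Delta_{2m}\big).$$

The lower bound in (5) gives the first claim, once $C_2$ and then $C_3$ are large enough. The upper bound in (5) and (2) give the second. ∎

It remains to choose a pair. We use Lepski's (1991) comparison rule on whole curves. A *level* is a number $\epsilon\in\{1,1/2,1/4,\dots\}$.

> **Algorithm 1: Window selection by error estimation**
>
> 1. Let $G_1$ be the zero curve, and set $\hat{\mathcal E}\leftarrow G_1$.
> 2. For $\epsilon=1/2,1/4,\dots$:
>    - (i) Among the pairs with $\xi_{m,L}\le\epsilon$ and $L\le1/(2\epsilon)$, take one with the smallest $m$, and set $G_\epsilon\leftarrow\hat{\mathcal E}_{m,L}$. If there is none, exit the loop.
>    - (ii) If $\|G_\epsilon-G_{\epsilon'}\|_\infty>2\epsilon+2\epsilon'$ for some level $\epsilon'>\epsilon$, exit the loop.
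>    - (iii) Set $\hat{\mathcal E}\leftarrow G_\epsilon$.
> 3. Return $\hat{\mathcal E}$ and a minimizer $\hat r$ of $\hat{\mathcal E}$.

The loop ends because there are finitely many radii and all are positive. Call a level $\epsilon\le1/2$ *good* if some pair with $L\le1/(2\epsilon)$ satisfies $C_1(S(m,L)+\Delta_{2m})\le\epsilon$.

**Proposition 3.3.** *Assume the event of Proposition 3.2. Let $\epsilon^*$ be a level such that all levels in $[\epsilon^*,1/2]$ are good. Then $\|\hat{\mathcal E}-\mathcal E\|_\infty\le6\epsilon^*$ and $\mathcal E(\hat r)\le\min_r\mathcal E(r)+12\epsilon^*$.*

*Proof.* Any pair with $L\le1/(2\epsilon)$ and $\Delta_{2m}\le\epsilon$ is tame, because each heavy symbol has $\mu_T(i)>1/L-\epsilon\ge1/(2L)$.

At a good level, the witnessing pair is therefore tame, so its radius is at most $\epsilon$. The pair chosen in step (i) has no larger $m$. It thus satisfies $C_1\Delta_{2m}\le\epsilon$ and is also tame. Proposition 3.2 gives $\|G_\epsilon-\mathcal E\|_\infty\le2\epsilon$, and this bound also holds for $\epsilon=1$.

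By the triangle inequality, all levels down to $\epsilon^*$ pass step (ii). Every curve accepted later is within $4\epsilon^*$ of $G_{\epsilon^*}$. This proves the first claim, and the second follows because $\hat r$ minimizes $\hat{\mathcal E}$. ∎

*Proof of Theorem 2.1.* Let $(m_0,L_0)$ attain $Q^*$. If $8C_1^2Q^*>1/2$, apply Proposition 3.3 with $\epsilon^*=1$. Otherwise, let $\epsilon^*$ be the smallest level that is at least $8C_1^2Q^*$. It suffices to show that each level $\epsilon\in[\epsilon^*,1/2]$ is good.

Since $Q^*<1$, we have $m_0\ge2$ and $e^{L_0}<\sqrt{m_0}$. Let $m$ be the largest power of two with $2m\le m_0$, and let $L=\min\{L_0,1/(2\epsilon)\}$. Then $m>m_0/4$ and $L\le m$, so $(m,L)$ is a pair.

If $L_0=0$, then (2) gives $S(m,0)+\Delta_{2m}\le2Q^*\le\epsilon/C_1$. If $L_0\ge1$, then $L_0Q^*\le1$ implies $L_0/L\le2\epsilon/Q^*$. In this case (2) gives

$$S(m,L)+\Delta_{2m}\le2\sqrt{L_0/L}\;Q^*\le\sqrt{8\epsilon Q^*}\le\epsilon/C_1.\qquad∎$$

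*Proof of Theorem 2.2(a).* Run Algorithm 1 without the condition $L\le1/(2\epsilon)$. On $\mathcal D(k,\Delta,T)$ we have

$$\sum_i\max_{t>T-2m}\mu_t(i)\le1+\sum_{T-2m<t<T}\ \sum_i\big(\mu_t(i)-\mu_{t+1}(i)\big)_+\le1+2m\Delta,$$

so every pair with $2m\Delta\le1$ is tame. Proposition 3.3 therefore holds, with the same proof, if a good level is defined by the single condition $C_1(S(m,L)+2m\Delta)\le\epsilon$. After rounding $m$ as above, the regret is

$$O\Big(\min_{m\le T,\ L\ge0}\big[S(m,L)+m\Delta\big]\Big).$$

We may assume that $\rho<1$. Take $m=\lceil\rho/\Delta\rceil\le2/\Delta\le T$. Since $\ell\le k$, we have $\rho\ge\Delta^{1/3}$. Hence $m\Delta\le2\rho$ and $\sqrt{k/(m\ell)}\le\rho$.

If $k\ge D$, take $L=\lceil\ell/4\rceil$. Then $\Lambda_{mL}(\mu_T)\le2\rho$ and

$$\tau(m,L)=O\big((k/D)^{1/4}\sqrt{D/m}\big)=O\big((k/D)^{-1/4}\sqrt{k/m}\big)=O(\rho).$$

If $k<D$, then $\ell\le\log3$. The choice $L=0$ gives $S(m,0)=O(\rho)$ provided that $k\ge\log\log(1/\Delta)$. For smaller $k$, use the fixed window $m$. Its expected error is at most $\sqrt{k/m}+m\Delta=O(\rho)$, and Markov's inequality completes the proof. ∎

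## 4 LOWER BOUND

We now prove Theorem 2.2(b). Put $\epsilon=c_1\min\{1,\rho\}$. We first choose the absolute constant $c_1$ small, and then choose $c$ small depending on $c_1$. The constants $C$ below depend on neither.

If $k>\Delta^{-4/3}$, replace $k$ by $\lfloor\Delta^{-4/3}\rfloor$. This shrinks the class and leaves $\rho\ge1$. We may thus assume that $k\le\Delta^{-4/3}$, which gives $\ell\le\Delta^{-1/3}$ and

$$\epsilon\ge c_1\Delta^{1/3},\qquad k/\epsilon^2\le\max\{k,\ell/\Delta\}/c_1^2\le\Delta^{-4/3}/c_1^2.\tag{6}$$

**Two priors.** Let $V$ have the density

$$K(y)\propto\big(\sin(y/8)/y\big)^8,\tag{7}$$

and let $\gamma=\mathbb E|V|$. Integration by parts shows that $\omega\int_0^\infty K(y)\sin(\omega y)\,dy\to K(0)>0$ as $\omega\to\infty$. Fix $\omega\ge2$ for which this integral is positive, and let $V_+$ have density $K(y)(1+\sin\omega y)$.

The function $x\mapsto\mathbb E|V_+-x|$ has value $\gamma$ and negative derivative at $0$. Hence there are absolute constants $0<\kappa\le a\le1/80$ with

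$$\mathbb E|V_+-a|=\gamma-\kappa.\tag{8}$$

**Blocks.** Let $d'=\log(\epsilon^{-1}\log T)$ and $d=\min\{\lfloor k/2\rfloor,\lfloor d'\rfloor\}$. Divide the first $k'=bd$ symbols into $d$ consecutive blocks of even size $b=2\lfloor k/(2d)\rfloor$. Note that $k/2\le k'\le k$.

Since $\epsilon\le(k\Delta)^{1/3}$, we have $D\le3d'+\log k\le\max\{6d',2\sqrt k\}$. So either $k/d'\le6k/D$ or $k\le4(k/D)^2$. In both cases,

$$b\le Ce^{2\ell}.\tag{9}$$

For $\theta\in\{\pm1\}^d$ and a symbol $i$ in block $j$, define

$$\sigma_i=(-1)^i\theta_j,\qquad q_\theta(i)=(1+2\epsilon a\sigma_i)/k'.$$

Each $q_\theta$ is a distribution. Let $\mathbf u$ be uniform on the $k'$ symbols, and let $m=\lceil(\gamma+1)\epsilon/\Delta\rceil$. By (6), $c_1\Delta^{-2/3}\le m\le C\epsilon/\Delta$.

The next proposition constructs a single past that offers every $q_\theta$ to the oracle.

**Proposition 4.1.** *For each distribution $\mu$ on the $k'$ symbols, there is a sequence $\mu_1,\dots,\mu_T$ with the following properties.*

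1. *We have $\mu_{T-j}=\mu+(j/m)(\mathbf u-\mu)$ for $0\le j\le m$, and the earlier distributions do not depend on $\mu$.*
2. *The sequence belongs to $\mathcal D(k,\Delta,T)$ if $\|\mu-\mathbf u\|\le m\Delta$.*
3. *For each $\theta$ there is a window $r_\theta\in[\Delta^{-3/2},T]$, not depending on $\mu$, with $\|\mu^{[r_\theta]}-q_\theta\|\le C\Delta^{1/2}$.*

*Proof.* List the distributions $q_\theta$ as $q^1,\dots,q^H$, where $H=2^d\le\epsilon^{-1}\log T$. Let $r_1=\lceil\Delta^{-3/2}\rceil$ and $r_{h+1}=\lceil(1+\epsilon/10)r_h\rceil$. By (6), $\epsilon r_1\ge10$, so $r_H\le r_1e^{\epsilon H/5}\le r_1T^{1/5}\le T$.

We index distributions by age, with $\pi_j$ standing for $\mu_{T-j+1}$. Start with $\pi_j=q^1$ for $j\le r_1$, with $\pi_j=\mathbf u$ for $j>r_H$, and with

$$\pi_j=q^{h+1}+\frac{r_h}{r_{h+1}-r_h}\,(q^{h+1}-q^h)\qquad(r_h<j\le r_{h+1}).$$

The entries sum to one and are at least $(1-2a\epsilon-40a)/k'\ge0$. By induction, $\sum_{j\le r_h}\pi_j=r_hq^h$.

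We make three modifications. First, set $\pi_j=\mathbf u$ for $j\le m+1$, including $j\le0$. Second, replace each $\pi_j$ by the average of $\pi_j,\dots,\pi_{j-w+1}$, where $w=\lceil1/\Delta\rceil$. Consecutive terms now differ by at most $\Delta$, and the terms with $j\le m+1$ still equal $\mathbf u$. Third, insert the interpolation required by property 1. This gives property 2.

Together, the modifications change any partial sum by at most $2m+1+w\le C/\Delta$ in norm. Dividing by $r_h\ge\Delta^{-3/2}$ gives property 3. ∎

Now draw $\theta$ uniformly. Given $\theta$, draw $U_1,\dots,U_{k'}$ independently so that $\sigma_iU_i$ has the law of $V_+$. Define

$$\nu(i)=\frac{(1+\epsilon U_i)^2}{k'},\qquad Z=\sum_i\nu(i),\qquad \mu=\frac\nu Z,\qquad \mu^0(i)=\frac{1+2\epsilon U_i}{k'}.$$

The distribution $\mu$ will be the target, and the signed vector $\mu^0$ is its linearization. Given $(\theta,U)$, let $Y_i\sim\mathrm{Poi}(4m\nu(i))$ independently. By (8), someone who knows $\theta$ can predict each $U_i$ with mean absolute error $\gamma-\kappa$. The counts $Y$ do not allow this.

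**Proposition 4.2.** *There is an absolute constant $p_0>0$ such that, for all sufficiently small $c_1$, every randomized function $\hat x$ of $Y$ satisfies*

$$\Pr\Big(\frac1{k'}\sum_i|\hat x_i-U_i|\ge\gamma-\frac\kappa2\Big)\ge p_0.$$

*Proof.* Let $\lambda=4m/k'$ and $\eta=\epsilon\sqrt\lambda$. Then $\eta^2\le C\epsilon^3/(k\Delta)\le Cc_1^3/\ell$. Given $U_i=u$, the count $Y_i$ equals $y$ with probability

$$p_y(u)=e^{-z^2}z^{2y}/y!,\qquad z=\sqrt\lambda+\eta u.$$

Let $\beta$ be the total variation distance between the laws of $Y_i$ given $\sigma_i=1$ and given $\sigma_i=-1$. Then

$$\beta\le\sum_y\Big|\int K(u)e^{\mathrm i\omega u}p_y(u)\,du\Big|.$$

Each integrand is entire and decays uniformly in horizontal strips, so we may shift the contour to $u+\mathrm iv$. For $v\ge1$,

$$|K(u+\mathrm iv)|\le\frac{Ce^v}{(1+u^2)^4},\qquad \sum_y|p_y(u+\mathrm iv)|=e^{|z|^2-\mathrm{Re}(z^2)}=e^{2\eta^2v^2}.$$

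Since $\omega\ge2$, we obtain $\beta\le Ce^{2\eta^2v^2-v}$. The choice $v=1/(4\eta^2)$ gives $\beta\le Ce^{-1/(8\eta^2)}$. By (9) and $\ell\ge\log2$, both $\eta$ and $b\beta$ tend to zero with $c_1$, uniformly in $k$, $\Delta$ and $T$.

Fix a symbol $i$ in block $j$. Marginally, $U_i$ has the law of $V$. Given $\theta_j$, the other counts are independent of $(U_i,Y_i)$, and their laws under the two values of $\theta_j$ are within $b\beta$. The Hellinger affinity of $\mathrm{Poi}(z^2)$ and $\mathrm{Poi}(\lambda)$ is $e^{-(|z|-\sqrt\lambda)^2/2}$, so these two laws are within $\eta|u|$. Thus the law of $Y$ given $U_i=u$ is within $b\beta+\eta|u|$ of a law that does not depend on $u$.

Let $[x]$ denote clipping to $[-R,R]$, where the absolute constant $R$ satisfies $\mathbb E|[V]|\ge\gamma-\kappa/8$. Since $V$ is symmetric, zero is a median of $[V]$. For small $c_1$ it follows that

$$\mathbb E\big|[\hat x_i]-[U_i]\big|\ge\mathbb E|[V]|-2R(b\beta+\eta\gamma)\ge\gamma-\kappa/4.$$

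The average of these clipped losses lies in $[0,2R]$. It is therefore at least $\gamma-\kappa/2$ with probability at least $p_0=\kappa/(8R)$. Clipping does not increase distances, so the claim follows. ∎

*Proof of Theorem 2.2(b).* Generate the samples from the sequence that Proposition 4.1 assigns to $\mu$. Given $(\theta,U)$ and $\sum_iY_i\ge m$, a random ordering of the symbols counted by $Y$ supplies $m$ i.i.d. draws from $\mu$. By property 1, these draws and independent randomness suffice to simulate all $T$ samples.

If $Z\ge1/2$, Chebyshev's inequality gives $\Pr(\sum_iY_i<m\mid\theta,U)\le2/m$. We can therefore couple any estimator $\hat\mu$ with a randomized function of $Y$, so that the probability that they differ while $Z\ge1/2$ is at most $2/m$. Write the coordinates of this function as $(1+2\epsilon\hat x_i)/k'$. When the two agree and the event of Proposition 4.2 holds,

$$\|\hat\mu-\mu^0\|\ge\epsilon(\gamma-\kappa/2).\tag{10}$$

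We collect the remaining errors in

$$J=\big|\,\|q_\theta-\mu^0\|-\epsilon(\gamma-\kappa)\big|+2\|\mu-\mu^0\|+|Z-1|+\|\hat\mu^{[r_\theta]}-q_\theta\|.$$

We have $\|q_\theta-\mu^0\|=(\epsilon/k')\sum_i|a-\sigma_iU_i|$, so by (8) the first term has mean at most $C\epsilon/\sqrt k$.

The next two terms are at most $(C/k')\big(\epsilon|\sum_iU_i|+\epsilon^2\sum_iU_i^2\big)$. Since $\sum_i\sigma_i=0$, the sum $\sum_iU_i$ is centered given $\theta$. These terms thus have mean at most $C\epsilon(k^{-1/2}+\epsilon)$.

The last term has mean at most $C\Delta^{1/2}+\sqrt{k\Delta^{3/2}}$, by property 3. Combining these bounds with (6) gives

$$\mathbb EJ\le C\epsilon\big(k^{-1/2}+c_1+\Delta^{1/12}/c_1\big).$$

Choose $c_1$ and then $c$ so small that $\Pr(J>\kappa\epsilon/4)\le p_0/4$ and $2/m\le p_0/4$. When $J\le\kappa\epsilon/4$, we have $Z\ge1/2$ and

$$\|\mu-\mathbf u\|\le\epsilon(\gamma-\kappa)+J+a\epsilon\le(\gamma+1)\epsilon\le m\Delta,$$

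so the sequence belongs to $\mathcal D(k,\Delta,T)$. If (10) also holds, then

$$\mathrm{Reg}(\hat\mu)\ge\|\hat\mu-\mu\|-\mathcal E(r_\theta)\ge\epsilon(\gamma-\kappa/2)-\epsilon(\gamma-\kappa)-J\ge\kappa\epsilon/4.$$

These events occur together with probability at least $p_0/2$. Hence, on some fixed sequence in the class, the regret is at least $\kappa\epsilon/4$ with probability at least $p_0/2$. ∎

## 5 RELATED WORK

Learning under bounded drift goes back to work such as Bartlett (1992). Mazzetto and Upfal (2023a) determine minimax errors for density estimation under drift, and Mazzetto and Upfal (2023b) adapt to unknown drift. The closest work is Mazzetto (2024), from which we take the setting and the use of empirical complexity to adapt under drift. Baby et al. (2025) adapt by wavelet thresholding. These results bound the error and do not compare it with the realized errors of the windows.

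Han et al. (2024) assess and select models under drift when the risk is the expectation of a known bounded loss. The total variation distance has no such representation. For selection in this distance, the factor three is due to Yatracos (1985); see also Devroye and Lugosi (2001). The factor two is due to Bousquet et al. (2019), and Kale et al. (2026) attain it with optimal sample complexity.

The logarithmic gain in Theorem 2.1 originates in property estimation (Valiant and Valiant, 2011). For i.i.d. samples and a fixed $q$, Jiao et al. (2018) show, under conditions relating $n$ and $q$, that the distance to $q$ is estimable at the rate $\Lambda_{n\log n}(q)$. Hao and Orlitsky (2019a,b) treat general Lipschitz additive properties and compare with larger samples. Proposition 3.1 is a binomial form of this amplification, and extrapolating to a larger sample is also the subject of Orlitsky et al. (2016). Garg et al. (2023) study property testing with non-identically distributed samples.

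Our proofs use several further standard ideas. The deconvolution kernel is that of Stefanski and Carroll (1990). Nearly indistinguishable priors for absolute-value functionals appear in Lepski et al. (1999) and Cai and Low (2011). Oscillating perturbations are common in deconvolution lower bounds (Fan, 1991), and approximately normalized priors are used by Wu and Yang (2016).

## 6 CONCLUSION

The errors of all windows can be estimated from the data, although each distribution supplies only one sample. This allows an algorithm to compete with the best window with leading constant one. Under bounded drift we determined the optimal regret jointly in the alphabet size, the drift rate and the horizon. The gain over the minimax error is logarithmic, and the lower bound shows that it cannot be larger. We have not shown that the condition $L\cdot Q(m,L)\le1$ is necessary for general drift, or that Theorem 2.1 is optimal for each individual $\mu_T$.

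## A DEFERRED PROOFS

*Proof of Proposition 3.1.* Let $Z_j$ be a symmetric random variable with $Z_j^2\sim\chi^2_{2j+1}$, let $\zeta$ be standard normal, and let $V$ have the density $K$ of (7). These variables are independent of each other and of the counts. From the mean and variance of the chi-square law,

$$\mathbb E|Z_j^2/2-j|\le\sqrt{j+1}.\tag{11}$$

*Step 1: thinning is Gaussian convolution.* We claim that, for every fixed $M$ and $N\sim\mathrm{Bin}(M,1/L)$,

$$\sqrt L\,Z_N\overset d=Z_M+\sqrt{L-1}\,\zeta.\tag{12}$$

Suppose first that $M\sim\mathrm{Poi}(\lambda)$. The classical representation of the noncentral chi-square law as a Poisson mixture gives $Z_M^2\overset d=(\sqrt{2\lambda}+\zeta)^2$. By symmetry, $Z_M\overset d=\pm\sqrt{2\lambda}+\zeta$ with an independent uniform sign. Since $N\sim\mathrm{Poi}(\lambda/L)$, both sides of (12) have the law of $\pm\sqrt{2\lambda}+\sqrt L\,\zeta$.

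After multiplication by $e^\lambda$, the two characteristic functions are power series in $\lambda$ that agree for all $\lambda>0$. Comparing coefficients proves (12) for fixed $M$.

*Step 2: deconvolution.* The Fourier transform $\hat K$ is supported on $[-1,1]$, and it is six times continuously differentiable because $K$ has six finite moments. Let $K_L$ be the real even function with Fourier transform $\hat K(\omega)e^{(L-1)\omega^2/2}$. It integrates to one, and its convolution with the law of $\sqrt{L-1}\,\zeta$ is $K$. By Cauchy–Schwarz and Plancherel's theorem,

$$A:=\int(1+y^2)|K_L(y)|\,dy\le C\big(\|\hat K_L\|_2+\|\hat K_L'''\|_2\big)\le CL^3e^{L/2}.$$

Let $h$ be an even, locally Lipschitz function with $|h'(x)|\le1+|x|$ almost everywhere. Define

$$\Gamma(x)=\int h(x+y)K_L(y)\,dy,\qquad g_h(j)=\mathbb E\Gamma(\sqrt L\,Z_j)-\mathbb E\Gamma(\sqrt L\,Z_0).$$

Then $g_h(0)=0$. Since $h$ grows at most quadratically, Fubini's theorem and (12) give

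$$\mathbb Eg_h(N)=\mathbb Eh(Z_M+V)-\mathbb Eh(Z_0+V).\tag{13}$$

The function $\Gamma$ is even, and the bound on $h'$ implies

$$|\Gamma(x)-h(x)|\le2A(1+|x|),\qquad |\Gamma(x')-\Gamma(x)|\le2A(1+x')(x'-x)\quad(0\le x\le x').\tag{14}$$

Couple $x=\sqrt L|Z_j|$ and $x'=\sqrt L|Z_{j+1}|$ so that $x'^2-x^2\sim L\chi^2_2$. We have $(1+x')(x'-x)\le\sqrt{x'^2-x^2}+x'^2-x^2$, and therefore

$$|g_h(j+1)-g_h(j)|\le8AL\le Ce^L.$$

For $j\ge1$, the first bound in (14) also gives

$$\big|g_h(j)-\mathbb Eh(\sqrt L\,Z_j)+\mathbb Eh(\sqrt L\,Z_0)\big|\le CA\sqrt{Lj}\le Ce^L\sqrt j.\tag{15}$$

*Step 3: part (a).* Extend $\psi$ by linear interpolation, and take $h(x)=\psi(x^2/2)$ and $g=g_h$. By (11),

$$|\mathbb Eh(Z_M+V)-\psi(M)|\le\sqrt{M+1}+\mathbb E|Z_M|\,\mathbb E|V|+\tfrac12\mathbb EV^2\le C\sqrt{M+1}.$$

Applying this at $M$ and at $0$ in (13) proves the first bound for $M\ge1$. Similarly, $|\mathbb Eh(\sqrt L\,Z_j)-\psi(Lj)|\le L\sqrt{j+1}$, so (15) proves the third bound for $j\ge1$. Both bounds are trivial at zero, and the second bound was proved in Step 2.

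*Step 4: part (b).* Take $h(x)=|x|$ and $s=g_h$. The last two bounds follow from Step 2 and (15). By (13),

$$\mathbb Es(N)=\mathbb E|Z_M+V|-\mathbb E|Z_0+V|,$$

which does not depend on $L$. This quantity is positive for each $M\ge1$, because $\mathbb E|x+V|$ is strictly increasing in $|x|$ and $|Z_M|$ strictly dominates $|Z_0|$ in the stochastic order. By (11), it equals $\sqrt{2M}+O(1)$. It therefore lies between $\sqrt M/C$ and $C\sqrt M$ for all $M\ge0$. ∎
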